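# Universal Conditional Meta-Learning without Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional meta-learning adapts to a heterogeneous environment by mapping side information about a task to a weight vector. Its guarantees require that the side information be supplied and that the best map belong to a known class. We remove both requirements and impose no structure on the environment.

Consider any rule, even one that knows the environment, whose output carries at most $H$ nats of information about the task. For convex losses and any fixed accuracy, a single meta-algorithm matches the risk of every such rule using $O(H+1)$ examples per task and $\mathrm{poly}(d)\,e^{O(H)}$ tasks and operations. Neither dependence on $H$ can be improved. In particular, when tasks share their input distribution and labels are binary, it matches the best $n_0$-shot linear learner for the environment with $O(n_0)$ examples.

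For well-conditioned tasks we obtain the optimal estimation rate. This reduces the number of examples per task needed for polynomial-time learning of $k$ regressions with unknown, heterogeneous inputs from $\tilde O(\sqrt k)$ to $O(\log k)$. For non-convex losses, we show that polylogarithmically many examples per task suffice to run any gradient method on every frequent task.

## 1 Introduction

Meta-learning uses a sample of tasks from an environment to select a learning algorithm for future tasks [1]. Biased regularization and fine-tuning select a single vector around which to learn, and so they help only when the tasks are all similar. Denevi, Pontil and Ciliberto [2] showed that making this vector a function of side information can give a large advantage, for instance when tasks form clusters or lie along a curve. Their method attains this advantage when informative side information is available and the best conditioning function is linear in a given feature map. The question behind their work is more general: can one efficiently learn to do as well as *the best learner for the environment*, without being told what structure the environment has?

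The statistical side of this question is governed by mutual information and rate-distortion functions [3, 4]. The difficulty is computational, and it already appears for $k$ clusters of tasks. Clustered formulations are non-convex, and are usually handled by relaxation [5] or by alternating minimization [6, 7]. For linear regression, the spectral method of Kong et al. [8] needs some tasks with $\tilde\Omega(\sqrt k)$ examples, although $O(\log k)$ suffice statistically. Jain et al. [9] obtained the same bound for unknown, task-dependent input distributions. Sum-of-squares methods use fewer examples under stronger assumptions on the inputs, but in polynomial time they still need a power of $k$ [10, 11]. Implicit moment methods have given polynomial-time algorithms for finite mixtures and related models [12–15]. They rely on Gaussian inputs or on a fixed noise distribution, and on a finite number of components. We are not aware of an efficient method that competes with arbitrary learners on arbitrary environments.

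**Contributions and organization.** In Sec. 2 we introduce a benchmark that covers all conditioning functions and few-shot learners of bounded information. In Sec. 3 we give three results. First, this benchmark is efficiently attainable on every environment of convex tasks (Thm. 1), with matching lower bounds. Second, well-conditioned tasks can be learned at the optimal rate, competing task by task with any side information (Thm. 4). Third, any gradient method can be simulated on all frequent tasks, without convexity (Thm. 7). All three rest on one subroutine, described in Sec. 4. We conclude in Sec. 5, and the remaining proofs are in the appendix.

## 2 Conditional meta-learning without side information

**Tasks.** Let $\mathcal W\subset\mathbb R^d$ be the ball of radius $B$ centered at $0$, and let $\Pi$ be the projection onto it. A task is a distribution $\mu$ over examples $z$. Its risk is $\mathcal R_\mu(w)=\mathbb E_{z\sim\mu}\ell(w,z)$. We write $g(w,z)$ for a gradient of $\ell(\cdot,z)$ at $w$, or a subgradient if the loss is convex. An environment is any distribution $\rho$ over tasks.

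**Assumption 1.** The risks are finite and $\rho$-integrable. There are known $0\le\sigma\le G$ such that, for all tasks $\mu$ and all $w\in\mathcal W$,
$$\|\mathbb E_{z\sim\mu}\,g(w,z)\|\le G,\qquad \mathrm{Cov}_{z\sim\mu}\,g(w,z)\preceq\sigma^2I .$$

For linear prediction with an $L$-Lipschitz loss, one can take $\sigma=G=L\sup_\mu\|\mathbb E_\mu xx^\top\|^{1/2}$. This is at most the constant $LR$ used in [2], where $\|x\|\le R$. For isotropic inputs it is smaller by a factor of at least $\sqrt d$. With $G=B=1$, independent task learning (ITL) can require $\Omega(d)$ examples (Prop. 3).

**Meta-algorithms.** A meta-algorithm draws independent tasks from $\rho$ and sees $n$ i.i.d. examples from each. It returns a function $\hat\tau$ that maps a dataset $Z\sim\mu^n$ from a new task to a vector in $\mathcal W$. This vector can be used as a predictor, or as the bias for an inner algorithm run on further examples. We count operations in real arithmetic, allowing Gaussian sampling, symmetric eigendecomposition at polynomial cost, and evaluation of $\ell$ and $g$. The degree of every $\mathrm{poly}(\cdot)$ is an absolute constant.

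**The benchmark.** Write $\mathrm I(\cdot\,;\cdot)$ for mutual information in nats. The distortion-rate function of the environment is
$$D_\rho(H)=\inf\big\{\mathbb E\,\mathcal R_\mu(v)\ :\ \mathrm I(\mu;v)\le H\big\},$$
where $v$ ranges over all random vectors in $\mathcal W$ jointly distributed with $\mu\sim\rho$.

**Example 1 (Conditioning functions).** Let $s$ be any side information, and let $\tau$ be any conditioning function taking $m$ values in $\mathcal W$. Then $\mathbb E\,\mathcal R_\mu(\tau(s))\ge D_\rho(\log m)$. This includes an oracle that holds the best $m$ predictors and assigns each task to the best of them.

**Example 2 (Few-shot learners).** Let $z=(x,y)$ with $y$ in a finite set $\mathcal Y$, and let $Z_0\sim\mu^{n_0}$ have inputs $X_0$. Let $\mathsf A$ be any learner with values in $\mathcal W$. It may know $\rho$ and use unlimited computation. By data processing and the chain rule,
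$$\mathrm I\big(\mu;\mathsf A(s,Z_0)\big)\le \mathrm I(\mu;s,X_0)+n_0\log|\mathcal Y| .$$
The first term vanishes if there is no side information and the tasks share their input distribution.

## 3 The advantage of universal meta-learning

Our main result states that the benchmark can be attained without knowing anything about $\rho$.

**Theorem 1 (Universal meta-learning).** *There is an absolute constant $C$ with the following property. Let Asm. 1 hold and let $\ell(\cdot,z)$ be convex. Given $H\ge0$ and $\varepsilon\in(0,1]$, set $n=\lceil(2/\varepsilon)^C(H+1)\rceil$. There is a meta-algorithm that uses $n$ examples per task and at most $d^Ce^{n}$ tasks and operations, such that for every environment $\rho$,*
$$\mathbb E\,\mathcal R_\mu(\hat\tau(Z))\le D_\rho(H)+\varepsilon GB .$$
*The expectation is over training, $\mu\sim\rho$ and $Z\sim\mu^n$. Evaluating $\hat\tau$ obeys the same operation bound.*

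The proof is in Sec. 4. By Ex. 1, for fixed $\varepsilon$ we compete with the best $m$ predictors in time $\mathrm{poly}(d)\,m^{O(1)}$ with $O(\log m)$ examples per task. No separation, curvature or well-specified model is needed. Ex. 2 gives the following consequence.

**Corollary 2 (Competing with every learner).** *In the setting of Thm. 1, suppose the tasks share an unknown input distribution and the labels lie in a finite set $\mathcal Y$. With $H=n_0\log|\mathcal Y|$,*
$$\mathbb E\,\mathcal R_\mu(\hat\tau(Z))\le\inf_{\mathsf A}\ \mathbb E_{\mu\sim\rho}\,\mathbb E_{Z_0\sim\mu^{n_0}}\mathcal R_\mu(\mathsf A(Z_0))+\varepsilon GB,$$
*where the infimum is over all learners with values in $\mathcal W$.*

For fixed $\varepsilon$ and $\mathcal Y$, not knowing the environment therefore costs only a constant factor in the number of examples. The running time is polynomial in $d$ whenever $n_0=O(\log d)$. The next result shows that $e^{\Omega(H)}$ tasks and $\Omega(H)$ examples per task are both necessary.

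**Proposition 3 (Lower bounds).** *Consider linear prediction with the absolute loss, binary labels, a shared input distribution and $G=B=1$. Let $n\le d$.*

*(a) For every meta-algorithm using $T\le m$ tasks, there is an environment with $D_\rho(\log m)=0$ on which its expected risk is at least $(1-T/m)(1-n/d)$.*

*(b) There is an environment with $D_\rho(d\log2)=0$ on which every learner using $n$ examples has expected risk at least $1-n/d$.*

**Optimal rates.** Under a curvature condition, the accuracy no longer enters the exponent of the running time.

**Assumption 2.** Each task has a target vector $w_\mu\in\mathcal W$. For known $\kappa\ge1$ and $\sigma\ge0$, one of the following holds for all tasks.

(a) For all $w\in\mathcal W$, we have $\mathrm{Cov}\,g(w,z)\preceq\sigma^2I$ and
$$\|\mathbb E\,g(w,z)\|\le\|w-w_\mu\|,\qquad\langle\mathbb E\,g(w,z),w-w_\mu\rangle\ge\|w-w_\mu\|^2/\kappa .$$

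(b) We have $y=\langle w_\mu,x\rangle+e$. Given $x$, the noise $e$ is symmetric and $\mathbb P(|e|\le\sigma\mid x)\ge1/2$. For all unit vectors $u$, $1/\kappa\le\mathbb E\langle u,x\rangle^2\le1$ and $\mathbb E\langle u,x\rangle^4\le\kappa$.

Case (a) covers smooth, strongly convex risks. Case (b) is linear regression in which every task may have its own heavy-tailed inputs and noise. The rate is expressed through the radius
$$r_k(w)=\min\big\{r\ge0:\ \rho\{\mu:\|w_\mu-w\|\le r\}\ge1/k\big\}.$$

**Theorem 4 (Optimal rate for every task).** *Let Asm. 2 hold. There is a constant $C_\kappa$, depending only on $\kappa$, with the following property. For all integers $k\ge2$ and $n\ge C_\kappa\log k$, there is a meta-algorithm that uses $\mathrm{poly}(d)\,k^{C_\kappa}$ tasks and $\mathrm{poly}(d,n)\,k^{C_\kappa}$ operations, and whose output $\hat\tau$ takes at most $k^4+1$ values. For every fixed task $\mu$, with probability at least $1-1/k$ over training and $Z\sim\mu^n$,*
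$$\|\hat\tau(Z)-w_\mu\|\le C_\kappa\Big(r_k(w_\mu)+\sigma\sqrt{\tfrac{\log k}{n}}+2^{-k}B\Big).\tag{1}$$

The first two terms are optimal up to constants, even for a learner that knows $\rho$ (App. E). The radius $r_k$ is small whenever some side information would have been useful.

**Corollary 5 (Competing with all side information).** *Let $\mu\sim\rho$, and let $v$ be any random vector jointly distributed with $\mu$. With probability at least $1-1/k-p$, the bound (1) holds with $2\|v-w_\mu\|$ in place of $r_k(w_\mu)$. One can take $p=(\mathrm I(w_\mu;v)+\log2)/\log k$. If $v$ takes $m$ values, one can also take $p=m/k$.*

**Proposed method vs conditioning on side information.** The analysis of [2] is governed by $\mathrm{Var}_\rho(\tau)^2=\mathbb E\|w_\mu-\tau(s)\|^2$. For every $s$ and every $m$-valued $\tau$, Cor. 5 gives
$$\mathbb E\|\hat\tau(Z)-w_\mu\|^2\le C'_\kappa\Big(\mathrm{Var}_\rho(\tau)^2+\frac{\sigma^2\log k}{n}+\frac{mB^2}{k}\Big).$$
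For a clustered environment, $\tau(s)$ can be the center of the true cluster. For tasks along a curve, it can be the nearest point of a net. Our method receives neither $s$ nor a feature map.

**Proposed method vs mixed linear regression.** In Thm. 4, Asm. 2 is needed only for the new task and for the tasks counted in $r_k(w_\mu)$. The other tasks need only satisfy the covariance bound in case (a), or $\mathbb E\,xx^\top\preceq I$ in case (b). This covers the setting of [9].

Consider a regression vector shared by a $1/k$ fraction of the tasks. To estimate it within $\varepsilon\sigma$, the method of [9] needs tasks with $\tilde\Omega(\sqrt k/\varepsilon^2)$ examples. For constant $\kappa$, we need $O(\log k/\varepsilon^2)$, provided the last term of (1) is negligible. On the other hand, [9] uses far fewer tasks, most of which may have only two examples, and its cost is polynomial in $\kappa$.

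**Proposed method vs the Bayes learner.** Cor. 5 also shows that we follow the time-averaged Bayes learning curve of every prior.

**Corollary 6.** *Let Asm. 2(b) hold with a shared input distribution and independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. Let $e_t$ be the mean squared error of the posterior mean of $w_\mu$ given $t$ examples. Let $\delta\in(0,1)$ and $V>0$ satisfy*
$$\frac1n\sum_{t=0}^{n-1}e_t+\frac{2\sigma^2}n\le V^2\le\frac{\delta\sigma^2}{C_\kappa}.$$
*Take $k=\lceil\exp(nV^2/(2\delta\sigma^2))\rceil$ and $\mu\sim\rho$. With probability at least $1-3\delta$,*
$$\|\hat\tau(Z)-w_\mu\|\le C_\kappa\big(3V/\sqrt\delta+2^{-k}B\big).$$

**Non-convex tasks.** For tasks that recur in the environment, convexity can be dropped and all exponents become absolute.

**Theorem 7 (Simulating any gradient method).** *There is an absolute constant $C$ with the following property. Let Asm. 1 hold, $k\ge2$ and $n\ge C\log k$. Let $\mathsf A$ be a deterministic algorithm that makes $k$ adaptive gradient queries in $\mathcal W$. Using $\mathrm{poly}(d,k)$ tasks and $\mathrm{poly}(d,k,n)$ operations and steps of $\mathsf A$, one can produce at most $18k^2$ runs of $\mathsf A$ such that the following holds.*

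*Let $S$ be a set of tasks with $\rho(S)\ge1/k$ that share the mean gradient $F(w)=\mathbb E\,g(w,z)$. With probability at least $1-1/k$, there is a run in which every query $w$ is answered within distance*
$$C\log\log(16k)\,\Big(\sigma\sqrt{\tfrac{\log k}{n}}+2^{-k}G\Big)$$
*of $F(w)$.*

By comparison, the empirical gradient of a single task has error of order $\sigma\sqrt{d/n}$ in the worst case.

## 4 Universal meta-learning algorithm

Suppose a $1/k$ fraction of the tasks would benefit from moving the current vector in some direction $u$. Averaging gradients does not reveal $u$, because the other tasks can cancel the signal. No single task reveals it either, because its gradient noise can have norm $\sigma\sqrt{d/n}$. Our subroutine nevertheless finds a direction whose correlation with $u$ is independent of $k$ and $d$.

Fix an integer $k\ge2$, $c\in(0,1]$ and $\delta\in(0,1)$. Set
$$q=\lceil\log_2k\rceil,\qquad A=3^{q+1}25^{4q},\qquad K=\big\lceil(14q)^4(8kA)^2c^{-4q}\big\rceil .$$
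Since $k\le2^q$, there is an absolute constant $C_0\ge2$ with $2\sqrt K\le(C_0/c^2)^q$. Put $\beta=c^3/C_0$ and $\gamma=\beta^2/2$.

---

**Algorithm 1** (Candidate directions)

**Input.** The parameters $k,c,\delta$, and fresh tasks, each supplying $10q$ i.i.d. vectors $\xi\in\mathbb R^d$. Add an independent $\mathcal N(0,I)$ vector to each $\xi$, and call the results $\zeta$.

**Initialization.** $\Psi=1$.

**For** $t=1,\dots,q$, replace $\Psi$ by $\Psi\otimes I_d$. Then, while $\Psi$ has $N>K$ rows:

1. Draw $\lceil2qdN^3/\delta\rceil$ tasks. From each, form ten independent copies $Y_1,\dots,Y_{10}$ of $\Psi(\zeta_1\otimes\dots\otimes\zeta_t)$.
2. Accept a task if $|\langle Y_{2i-1},Y_{2i}\rangle|\le3^{q+1}\sqrt N$ for $i=1,\dots,4$.
3. Let $\hat M$ be the average over all these tasks of $\mathbf 1\{\text{accepted}\}\,(Y_9Y_{10}^\top+Y_{10}Y_9^\top)/2$.
4. Replace $\Psi$ by $U^\top\Psi$, where $U$ holds the top $\lfloor N/2\rfloor$ orthonormal eigenvectors of $\hat M$.

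**Return.** View each row of $\Psi$ as a tensor of order $q$. For each row and each $j\le q$, repeat the following $\lceil16(9e^{1/\beta^4})^q\log(2/\delta)\rceil$ times. Contract all modes except the $j$-th with independent standard Gaussian vectors. If the resulting vector $v$ is nonzero, output $\pm v/\|v\|$.

---

The matrix $\Psi$ always has orthonormal rows, and it is never written out. After round $t$ it equals $Q_t(\Psi_{t-1}\otimes I_d)$, where $\Psi_{t-1}$ is its value after the previous round and $Q_t$ has size at most $K\times Kd$. It can therefore be applied to a product tensor in time $\mathrm{poly}(K,d,q)$, which is all the algorithm needs.

**Proposition 8 (Finding a shared direction).** *Suppose that, for every task $\mu$, the vectors $\xi$ have mean $\theta_\mu$ and covariance at most $I$. For some $p=O(c^{-12})$, Alg. 1 uses $\mathrm{poly}(d/\delta)\,k^p$ tasks and operations, and returns at most $k^p\log(2/\delta)$ unit vectors. Let $u$ be a fixed unit vector with*
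$$\rho\{\mu:\ \|\theta_\mu\|\le1,\ \langle\theta_\mu,u\rangle\ge c\}\ge1/k .\tag{2}$$
*With probability at least $1-\delta$, some returned vector $v$ has $\langle v,u\rangle\ge\gamma$.*

The proof is in App. B. Several ingredients have precedents. Compressing tensor powers one mode at a time is due to [12, 13]. Products of two independent estimates from the same task are used in [8, 9]. Repeated dimension reduction appears in robust mean estimation [16, 17], and Gaussian contractions are used to decode tensors in [15, 18].

Two features are specific to our setting. First, the means $\theta_\mu$ are unbounded and need not lie near a finite set, so their moment tensors need not have low rank. The acceptance test replaces a rank bound by a trace bound of order $\sqrt N$, for arbitrary task-dependent noise. Second, the tasks in (2) need only correlate with $u$, and may be far from one another. This is what allows arbitrary convex losses.

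**Proof of Thm. 1.** Rescale so that $G=B=1$. Each $\mathcal R_\mu$ is then convex and $1$-Lipschitz, and varies by at most $2$ on $\mathcal W$. We prove the bound with $13\varepsilon$ in place of $\varepsilon$, which suffices.

*The algorithm.* Set
$$\alpha=e^{-(H+1)/\varepsilon},\quad m=\lceil1/(\alpha\varepsilon)\rceil,\quad k=\lceil4m/\varepsilon^2\rceil,\quad c=\varepsilon/4 .$$
With the corresponding $\gamma$, let $J=\lceil(\gamma\varepsilon)^{-2}\rceil$ and $\delta=\varepsilon/(2J)$. Start from the list $\mathcal L=\{0\}$ and perform $J$ rounds. In each round, for every $w$ currently in $\mathcal L$, run Alg. 1 on fresh tasks with $\xi=-g(w,z)$. For every returned $v$, add $\Pi(w+\gamma\varepsilon v)$ to $\mathcal L$.

Given $Z$, estimate $\mathcal R_\mu(w)-\mathcal R_\mu(0)$ for each $w\in\mathcal L$ by a median of means. Let $\hat\tau(Z)$ minimize these estimates.

*Step 1: a finite comparator.* Fix $v^*$ with $\mathrm I(\mu;v^*)\le H$. For each task $\mu$, let $F_\mu$ be the distribution function of $\mathcal R_\mu(v')$, where $v'$ is drawn from the marginal law of $v^*$. The event
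$$E=\{F_\mu(\mathcal R_\mu(v^*))<\alpha\}$$
has probability at most $\alpha$ under the product of the marginals. Hence $\mathbb P(E)\le\varepsilon$ by Fact 10 in App. A.

Draw $m$ independent copies of $v'$. Outside $E$, the probability that none has risk at most $\mathcal R_\mu(v^*)$ is at most $e^{-\alpha m}\le\varepsilon$. So there are fixed $w_1,\dots,w_m\in\mathcal W$ with
$$\mathbb E\min_j\mathcal R_\mu(w_j)\le\mathbb E\,\mathcal R_\mu(v^*)+4\varepsilon.\tag{3}$$

*Step 2: the list competes with the comparator.* Partition the tasks according to their best $w_j$. Cells of mass below $\varepsilon/m$ have total mass at most $\varepsilon$. Fix any other cell $S$, with vector $w_j$. Call $w$ *adequate* if $\mathbb E[\mathcal R_\mu(w)-\mathcal R_\mu(w_j)\mid S]\le\varepsilon$.

Suppose the current list has no adequate point, and let $w$ be its point nearest to $w_j$. Then $D=\|w_j-w\|$ lies in $(\varepsilon,2]$. Put $u=(w_j-w)/D$ and $\theta_\mu=-\mathbb E\,g(w,z)$. By convexity,
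$$\mathbb E[\langle\theta_\mu,u\rangle\mid S]\ge\varepsilon/D\ge\varepsilon/2 .$$
Since $\|\theta_\mu\|\le1$, at least an $\varepsilon/4$ fraction of $S$ has $\langle\theta_\mu,u\rangle\ge\varepsilon/4$. Thus (2) holds. With probability at least $1-\delta$, some returned $v$ satisfies
$$\|\Pi(w+\gamma\varepsilon v)-w_j\|^2\le D^2-2\gamma^2\varepsilon D+\gamma^2\varepsilon^2\le D^2-\gamma^2\varepsilon^2 .$$
Initially $D\le1$. So the final list contains an adequate point with probability at least $1-J\delta\ge1-\varepsilon$. The light cells cost $2\varepsilon$, adequacy costs $\varepsilon$, and failure costs $2\varepsilon$. Therefore
$$\mathbb E\min_{w\in\mathcal L}\mathcal R_\mu(w)\le\mathbb E\min_j\mathcal R_\mu(w_j)+5\varepsilon.\tag{4}$$

*Step 3: selection.* By convexity, $\ell(w,z)-\ell(0,z)$ lies between $\langle g(0,z),w\rangle$ and $\langle g(w,z),w\rangle$. Its second moment is thus at most $4$. By Fact 9, $O(\varepsilon^{-2}\log(2|\mathcal L|/\varepsilon))$ examples make all estimates $\varepsilon$-accurate with probability at least $1-\varepsilon$. Selection therefore costs at most $4\varepsilon$ in expectation. Combining this with (3) and (4), and taking the infimum over $v^*$, gives the risk bound.

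Finally, $\log k=O((H+1)/\varepsilon)$, while $J$ and $p$ are polynomial in $1/\varepsilon$. By Prop. 8, both $\log|\mathcal L|$ and the number of examples per task are at most $\mathrm{poly}(2/\varepsilon)(H+1)$. Alg. 1 is called at most $J|\mathcal L|$ times, which gives the stated cost. ∎

## 5 Conclusion

For convex tasks, the advantage of conditional meta-learning can be obtained without side information and without a model of the environment. The price of competing with a learner is set by the information it extracts about the task. The number of examples per task is linear in this information, and the number of tasks is exponential in it. The dimension enters only through a fixed polynomial.

Our exponents are large, and the algorithms are not meant for practical use as stated. It remains open whether Thm. 1 holds with cost $\mathrm{poly}(d,1/\varepsilon,e^H)$, and whether the exponent in Thm. 4 can be made independent of $\kappa$.

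# Appendix

App. A recalls two standard facts. App. B proves Prop. 8. App. C proves Thm. 4 and its corollaries, and App. D proves Thm. 7. The lower bounds are in App. E.

## A Standard facts

**Fact 9 (Median of means).** *The mean of a real random variable with variance at most $V$ can be estimated within $\varepsilon$, with probability at least $1-\delta$, from $O((1+V/\varepsilon^2)\log(2/\delta))$ independent copies.*

The estimator is the median of an odd number of group averages. The bound follows from the Chebyshev and Hoeffding inequalities.

**Fact 10.** *Suppose an event $E$ determined by $(X,Y)$ has probability at most $\alpha<1$ under the product of the marginals. Then $\mathbb P(E)\le(\mathrm I(X;Y)+\log2)/\log(1/\alpha)$.*

Indeed, data processing applied to $\mathbf 1_E$ gives $\mathrm I(X;Y)\ge\mathbb P(E)\log(1/\alpha)-\log2$. We use this together with the inequality $\mathbb P(F(X)<\alpha)\le\alpha$, valid for any real $X$ with distribution function $F$.

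## B Proof of Prop. 8

### B.1 Anti-concentration

The Gaussian noise added in Alg. 1 ensures that a task with large moments rarely passes the acceptance test.

**Lemma 11.** *Let $\zeta_1,\dots,\zeta_m$ be independent. Suppose each is the sum of a vector with covariance at most $I$ and arbitrary mean, and an independent standard Gaussian vector. Let $P=P(\zeta_1,\dots,\zeta_m)$ be a multilinear form with $s^2=\mathbb EP^2>0$. Then, for all $h>0$,*
$$\mathbb P(|P|\le h)\le25^m\sqrt{h/s}.$$

**Proof.** First consider one such vector $\zeta$, with mean $\theta$, and a matrix $\Gamma\ne0$. Put $F=\|\Gamma\|_F$ and $b^2=\mathbb E\|\Gamma\zeta\|^2\le\|\Gamma\theta\|^2+2F^2$. We claim that
$$\mathbb P(\|\Gamma\zeta\|\le\eta b)\le8\eta^{2/3}\qquad\text{for all }\eta>0.\tag{5}$$
We may assume $\eta\le1/8$. For a standard Gaussian $\omega$, any vector $a$ and any $x>0$,
$$\mathbb P(\|a+\Gamma\omega\|\le x)\le\sqrt e\;\mathbb E\,e^{-\|a+\Gamma\omega\|^2/(2x^2)}\le\sqrt e\,\det(I+\Gamma\Gamma^\top/x^2)^{-1/2}\le\sqrt e\,x/F .$$
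If $F\ge\eta^{1/3}b$, then (5) follows by conditioning on the non-Gaussian summand of $\zeta$. Otherwise $F<b/2$, so $\|\Gamma\theta\|\ge b/\sqrt2$. The event in (5) then forces $\|\Gamma(\zeta-\theta)\|\ge b/2$. By Markov's inequality this has probability at most $8F^2/b^2\le8\eta^{2/3}$.

Integrating (5) gives
$$\mathbb E\,\|\Gamma\zeta\|^{-1/2}\le b^{-1/2}\Big(1+\int_1^\infty8x^{-4/3}dx\Big)=25\,b^{-1/2}.$$
Now let $s_i^2=\mathbb E[P^2\mid\zeta_1,\dots,\zeta_i]$. Given $\zeta_1,\dots,\zeta_{i-1}$, this is a positive semidefinite quadratic form in $\zeta_i$, with mean $s_{i-1}^2$. By induction, $s_i>0$ almost surely and $\mathbb E\,s_i^{-1/2}\le25\,\mathbb E\,s_{i-1}^{-1/2}$. Hence $\mathbb E|P|^{-1/2}\le25^ms^{-1/2}$, and Markov's inequality concludes the proof. ∎

### B.2 Compression

Call the tasks in (2) *good*. Let $\|\cdot\|_*$ be the $L^2$ norm under $\rho$ conditioned on the good tasks.

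**Lemma 12.** *With probability at least $1-\delta/2$, some row $\mathcal T$ of the final $\Psi$ satisfies $|\langle\mathcal T,u^{\otimes q}\rangle|\ge\beta^q$.*

**Proof.** Consider one halving step in round $t$, conditionally on the past. For a task $\mu$, let $a_\mu$ be its acceptance probability, and put
$$y_\mu=\mathbb E[Y_1\mid\mu]=\Psi\theta_\mu^{\otimes t},\qquad\Sigma_\mu=\mathbb E[Y_1Y_1^\top\mid\mu],\qquad s_\mu=\|\Sigma_\mu\|_F .$$
Given $\mu$, the product $\langle Y_1,Y_2\rangle$ is multilinear in $2t$ independent vectors, and its second moment is $s_\mu^2>0$. Applying Lemma 11 to each of the four independent tests gives, for every task,
$$a_\mu s_\mu^2\le25^{8q}\,9^{q+1}N=A^2N.\tag{6}$$
For a good task, $\mathbb E\zeta\zeta^\top\preceq3I$. Hence $\Sigma_\mu\preceq3^qI$ and $s_\mu\le3^q\sqrt N$. By Markov's inequality, $a_\mu\ge(8/9)^4\ge1/2$.

Given $\mu$, acceptance is independent of $Y_9$ and $Y_{10}$. So
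$$M:=\mathbb E\hat M=\mathbb E_\mu[a_\mu y_\mu y_\mu^\top]\succeq0 .$$
We have $\|y_\mu\|^2\le s_\mu$ and $a_\mu\le\sqrt{a_\mu}$. Thus (6) gives $\mathrm{Tr}\,M\le A\sqrt N$.

Each summand of $\hat M$ has expected squared Frobenius norm at most
$$\mathbb E_\mu[a_\mu(\mathrm{Tr}\,\Sigma_\mu)^2]\le N\,\mathbb E_\mu[a_\mu s_\mu^2]\le A^2N^2 .$$
By Chebyshev's inequality, $\|\hat M-M\|_F\le A/\sqrt N$ except with probability $\delta/(2qd)$. There are at most $qd$ halving steps. We assume from now on that this bound holds in all of them.

The $(\lfloor N/2\rfloor+1)$-th largest eigenvalue of $M$ is at most $2\,\mathrm{Tr}\,M/N\le2A/\sqrt N$. By Weyl's inequality, every $x$ with $\|x\|\le1$ and $U^\top x=0$ has $x^\top Mx\le4A/\sqrt N$. Good tasks have mass at least $1/k$ and acceptance probability at least $1/2$, so
$$\|\langle x,y_\mu\rangle\|_*\le(8kA)^{1/2}N^{-1/4}.\tag{7}$$

We now follow the function $f(\mu)=\langle\Psi u^{\otimes t},\Psi\theta_\mu^{\otimes t}\rangle$ through the algorithm. Initially $f=1$. Tensoring $\Psi$ with $I_d$ multiplies $f$ by $\langle u,\theta_\mu\rangle$, which lies in $[c,1]$ on good tasks. A halving step subtracts $\langle x,y_\mu\rangle$ with $x=(I-UU^\top)\Psi u^{\otimes t}$, and (7) applies to this $x$.

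Within a round, the values of $N$ at which halving occurs exceed $K$, and each is at least twice the next. Since $\sum_{i\ge0}2^{-i/4}<7$, the final $f$ satisfies
$$\|f-\langle u,\theta_\mu\rangle^q\|_*\le7q\,(8kA)^{1/2}K^{-1/4}\le c^q/2 .$$
Therefore $\|f\|_*\ge c^q/2$. On good tasks $|f|\le\|\Psi u^{\otimes q}\|$, so $\|\Psi u^{\otimes q}\|\ge c^q/2$. As $\Psi$ has at most $K$ rows, one of them has correlation at least $c^q/(2\sqrt K)\ge\beta^q$ with $u^{\otimes q}$ in absolute value. ∎

### B.3 Decoding

**Lemma 13.** *Let $\mathcal T$ be a tensor of order $q$ with $\|\mathcal T\|_F=1$ and $|\langle\mathcal T,u^{\otimes q}\rangle|\ge\beta^q$. Let $\omega_1,\dots,\omega_q$ be independent standard Gaussian vectors. Let $v_j$ be the contraction of $\mathcal T$ with $\omega_i$ in each mode $i\ne j$. Put $\Lambda=\beta^{-4}$. Then, for some $j$,*
$$\mathbb P\big(|\langle v_j,u\rangle|>\gamma\|v_j\|\big)\ge\tfrac1{16}(9e^\Lambda)^{-q}.$$

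**Proof.** For $J\subseteq[q]$, project $\mathcal T$ onto $u$ in the modes of $J$ and onto $u^\perp$ in the other modes. Let $p_J$ be the squared norm of the result. Then $\sum_Jp_J=1$ and $p_{[q]}\ge\Lambda^{-q/2}$. Hence
$$W:=\sum_Jp_J\Lambda^{|J|}\ge\Lambda^{q/2}.$$
Draw $J$ with probability $p_J\Lambda^{|J|}/W$. By Jensen's inequality, $\Lambda^{-\mathbb E|J|}\le\mathbb E\Lambda^{-|J|}=1/W$, so $\mathbb E|J|\ge q/2$. Fix an index $j$ that belongs to $J$ with probability at least $1/2$.

Let $\mathbb Q$ be the law under which the $\omega_i$ are independent $\mathcal N(\sqrt{\Lambda-1}\,u,I)$. Their second moment matrix is $\Lambda uu^\top+(I-uu^\top)$. With $X=\langle v_j,u\rangle$, this gives
$$\mathbb E_{\mathbb Q}X^2=\sum_{J\ni j}p_J\Lambda^{|J|-1}\ge\frac W{2\Lambda},\qquad\mathbb E_{\mathbb Q}\|v_j\|^2=\sum_Jp_J\Lambda^{|J\setminus\{j\}|}\le W .$$
Let $E$ be the event in the statement. Since $\gamma^2=1/(4\Lambda)$,
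$$\mathbb E_{\mathbb Q}[X^2\mathbf 1_{E^c}]\le W/(4\Lambda)\le\tfrac12\mathbb E_{\mathbb Q}X^2 .$$

Any Gaussian vector $\omega$, centered or not, satisfies $\mathbb E\|\Gamma\omega\|^4\le3(\mathbb E\|\Gamma\omega\|^2)^2$ for every matrix $\Gamma$. This follows from the scalar case and Cauchy–Schwarz. Conditioning on one vector at a time, as in Lemma 11, yields $\mathbb E_{\mathbb Q}X^4\le3^q(\mathbb E_{\mathbb Q}X^2)^2$. Hence
$$\mathbb Q(E)\ge\frac{(\mathbb E_{\mathbb Q}[X^2\mathbf 1_E])^2}{\mathbb E_{\mathbb Q}X^4}\ge\frac{3^{-q}}4 .$$
Finally, $\mathbb Q(E)^2\le\mathbb P(E)\,\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2=\mathbb P(E)\,e^{q(\Lambda-1)}$. ∎

**Proof of Prop. 8.** Apply Lemma 13 to the row given by Lemma 12. The repetitions in Alg. 1 all fail with probability at most $\delta/2$. Both signs are returned, so the guarantee follows. Since $2^q\le k^2$, both $K$ and $(9e^\Lambda)^q$ are at most $k^{O(c^{-12})}$. This gives the bounds on the cost and on the list size. ∎

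## C Proofs of Thm. 4 and its corollaries

Fix an integer $b\ge16\kappa^2$, and put $c=1/(11\kappa)$ and $r_0=2\sigma/\sqrt b$.

### C.1 Scores and selection

**Lemma 14 (Scores).** *Let $w\in\mathcal W$ and $r>0$ with $r\ge r_0$. From $b$ examples of a task one can compute a vector $\xi(w,r)$, called a score, whose mean $\theta_\mu$ and covariance satisfy the following.*

*(i) For every task, $\mathrm{Cov}\,\xi\preceq I$.*

*(ii) If $r/4\le\|w_\mu-w\|\le r$, then $\|\theta_\mu\|\le1$ and $\langle\theta_\mu,w_\mu-w\rangle\ge c\|w_\mu-w\|$.*

**Proof.** In case (a), take $\xi=-(rb)^{-1}\sum_{i\le b}g(w,z_i)$. Both claims follow directly from Asm. 2.

In case (b) we clip the residuals, as in [9]. Let $\psi$ be the projection onto $[-h,h]$, where $h=\sigma+2\kappa r$. Take
$$\xi=\frac1{rb}\sum_{i\le b}\psi(y_i-\langle w,x_i\rangle)\,x_i .$$
Since $h/r\le\sqrt b$, claim (i) follows from $\mathbb E\,xx^\top\preceq I$ alone.

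For (ii), put $\Delta=w_\mu-w$ and $\phi_x(t)=\mathbb E[\psi(e+t)\mid x]$. This function is odd, nondecreasing and $1$-Lipschitz. For $|t|\le2\kappa r$ it satisfies $t\phi_x(t)\ge t^2/2$, because $\psi(e+t)-\psi(e)=t$ whenever $|e|\le\sigma$.

With $t=\langle\Delta,x\rangle$, we have $r\theta_\mu=\mathbb E[\phi_x(t)x]$. Cauchy–Schwarz gives $\|\theta_\mu\|\le\|\Delta\|/r\le1$. Moreover,
$$r\langle\theta_\mu,\Delta\rangle\ge\frac12\Big(\mathbb Et^2-\frac{\mathbb Et^4}{4\kappa^2r^2}\Big)\ge\frac{3\|\Delta\|^2}{8\kappa}\ge\frac{3r\|\Delta\|}{32\kappa}\ge cr\|\Delta\|.\qquad∎$$

The next procedure is a median-of-means tournament in the style of [19].

**Lemma 15 (Selection).** *Given a finite list $\mathcal L\subset\mathcal W$ and $O(b\,c^{-2}\log(2|\mathcal L|/\delta))$ examples from $\mu$, one can select in polynomial time $\hat w\in\mathcal L$ such that, with probability at least $1-\delta$,*
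$$\|\hat w-w_\mu\|\le(9/c)\,\mathrm{dist}(w_\mu,\mathcal L)+r_0 .$$

**Proof.** Take distinct $w,w'\in\mathcal L$ at distance $D\ge r_0$, with midpoint $o$. Estimate the mean of $\langle\xi(o,D),w-w'\rangle/D$ by Fact 9, to accuracy $c/4$. Say that $w$ *beats* $w'$ if the estimate is positive. The same examples are used for all pairs, so two points cannot beat each other. Select the point that minimizes its largest distance to a point that beats it, taking this distance to be $0$ for an unbeaten point.

Let $w$ be a point of $\mathcal L$ nearest to $w_\mu$, at distance $a$, and put $\varrho=8a/c+r_0$. Consider $w'$ at distance $D>\varrho$ from $w$. Then $a\le cD/8$, so $\|w_\mu-o\|\in[3D/8,5D/8]$. By Lemma 14,
$$\langle\theta_\mu,w-o\rangle\ge3cD/8-a\ge cD/4 .$$
The mean being estimated is thus at least $c/2$. With probability at least $1-\delta$, the point $w$ beats every such $w'$.

On this event, every point that beats $w$ is within $\varrho$ of it. By the selection rule, the same is true of $\hat w$. This forces $\|\hat w-w\|\le\varrho$, since otherwise $w$ would beat $\hat w$ from a distance greater than $\varrho$. Hence $\|\hat w-w_\mu\|\le\varrho+a$. ∎

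### C.2 Proof of Thm. 4

Let $\gamma$ be the correlation guaranteed by Prop. 8 for the parameter $c/2$. Set
$$\eta=c/40,\qquad s=\lceil4\gamma^{-2}\log(1/\eta)\rceil,\qquad\delta=\frac1{8(s+1)k^2}.$$

**The algorithm.** Start with $\mathcal L_0=\{0\}$. For $j=0,\dots,k-1$, put $R=2^{-j}B$ and build $\mathcal L_{j+1}$ in two stages.

*Expansion.* Start from $\mathcal L'=\mathcal L_j$ and perform $s$ rounds. In each round, consider every current $w\in\mathcal L'$ and every $a\in\{R,R/2,R/4,\dots\}$ with $a\ge\eta R/2$ and $3a\ge r_0$. Run Alg. 1 with parameters $(k,c/2,\delta)$ on the scores $\xi(w,3a)$ of fresh tasks. For each returned $v$, add $\Pi(w+\gamma av)$ to $\mathcal L'$.

*Pruning.* Draw $k^3$ fresh tasks. Each selects a point of $\mathcal L'$ by Lemma 15. The selected points form $\mathcal L_{j+1}$.

Finally, $\hat\tau(Z)$ applies Lemma 15 to $\bigcup_{j\le k}\mathcal L_j$, which has at most $k^4+1$ points.

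**Cost.** The number of rounds $s$ and the number of radii $a$ are bounded in terms of $\kappa$ only. Every list therefore has size at most $k^{O_\kappa(1)}$, and the bounds on tasks and operations follow. Each task supplies $O_\kappa(\log k)$ blocks of $b$ examples. We take $b$ as large as $n$ allows. For $C_\kappa$ large enough, this gives $b\ge16\kappa^2$ and $r_0=O_\kappa(\sigma\sqrt{\log k/n})$.

**Accuracy.** Let $w^*$ be the target of the new task, and let $r^*=r_k(w^*)$. Call a task *near* if its target is within $r^*$ of $w^*$. Near tasks have mass at least $1/k$. Suppose that
$$\mathrm{dist}(w^*,\mathcal L_j)\le R\qquad\text{and}\qquad R\ge320c^{-2}(r^*+r_0).\tag{8}$$
We claim that $\mathrm{dist}(w^*,\mathcal L_{j+1})\le R/2$ except with probability $1/(4k^2)$.

Consider an expansion round. Let $w\in\mathcal L'$ be nearest to $w^*$, and suppose $D=\|w^*-w\|>\eta R$. By (8), $D\le R$ and $r^*+r_0\le cD/8$. One of the radii used satisfies $D/2<a\le D$. For every near task,
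$$\|w_\mu-w\|\in[7D/8,\,9D/8]\subset[3a/4,\,3a].$$
With $u=(w^*-w)/D$, Lemma 14 gives $\|\theta_\mu\|\le1$ and
$$\langle\theta_\mu,u\rangle\ge(7cD/8-r^*)/D\ge c/2 .$$
By Prop. 8, except with probability $\delta$, the round adds a point whose squared distance to $w^*$ is at most
$$D^2-2\gamma^2aD+\gamma^2a^2\le(1-\gamma^2/2)D^2 .$$
After $s$ rounds, $\mathrm{dist}(w^*,\mathcal L')\le\eta R$ except with probability $s\delta$.

The pruning stage draws a near task except with probability $e^{-k^2}\le1/(8k^2)$. Except with probability $\delta$, the first such task selects a point whose distance to $w^*$ is at most
$$(9/c)(\eta R+r^*)+r_0+r^*\le\tfrac9{40}R+\tfrac1{32}R\le R/2 .$$
This proves the claim.

We apply the claim for as long as the second condition in (8) holds. Except with probability $1/(4k)$, the union of the lists then contains a point within
$$\max\{320c^{-2}(r^*+r_0),\ 2^{-k}B\}$$
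of $w^*$. A last application of Lemma 15 gives (1). Note that Lemma 14(ii) was used only for near tasks and for the new task, as stated in Sec. 3. ∎

### C.3 Proofs of Cor. 5 and Cor. 6

**Proof of Cor. 5.** For $a\in\mathbb R^d$, let $F_a$ be the distribution function of $\|w_\mu-a\|$ under $\rho$. Let $E=\{F_v(\|w_\mu-v\|)<1/k\}$. Outside $E$, the ball of radius $\|w_\mu-v\|$ around $v$ has mass at least $1/k$, so $r_k(w_\mu)\le2\|w_\mu-v\|$.

For each fixed $a$, the event $F_a(\|w_\mu-a\|)<1/k$ has probability at most $1/k$. Fact 10 gives the first value of $p$ as a bound on $\mathbb P(E)$. A union bound over the values of $v$ gives the second. ∎

**Proof of Cor. 6.** Let $\hat w_t$ be the posterior mean given the first $t$ examples $Z_t$ of a second sample from the task. The inputs are independent of the task. Comparing the law of the next label with $\mathcal N(\langle\hat w_t,x_{t+1}\rangle,\sigma^2)$ gives
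$$\mathrm I(w_\mu;z_{t+1}\mid Z_t)\le\frac{\mathbb E\langle w_\mu-\hat w_t,x_{t+1}\rangle^2}{2\sigma^2}\le\frac{e_t}{2\sigma^2}.$$
By the chain rule, $v=\hat w_n$ satisfies $\mathrm I(w_\mu;v)+1\le nV^2/(2\sigma^2)\le\delta\log k$. So $p\le\delta$ in Cor. 5, and $1/k\le e^{-1/\delta}\le\delta$.

We also have $\log k\le nV^2/(\delta\sigma^2)$. Hence $n\ge C_\kappa\log k$ and $\sigma\sqrt{\log k/n}\le V/\sqrt\delta$. Finally, $e_t$ is nonincreasing, so $e_n\le V^2$. By Markov's inequality, $\|v-w_\mu\|\le V/\sqrt\delta$ except with probability $\delta$. The result follows from Cor. 5. ∎

## D Proof of Thm. 7

Thm. 4 provides a list of candidate answers to each query. Following all of them would produce exponentially many runs. We prevent this with overlapping splits and a quadratic potential, an idea taken from the multi-filter of [20].

**Lemma 16.** *Let $\nu$ be a measure of total mass at most $1$ on a finite set $\mathcal L\subset\mathbb R^d$. Let $h>0$ and $l=\lceil\log_2\log_2(2k)\rceil$. In polynomial time one can find sets $A_1,A_2,\ldots\subseteq\mathcal L$ such that:*

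1. *each $A_j$ has mass at least $1/(2k)$ and lies within distance $(2l+2)h$ of a point $a_j\in A_j$;*
2. *$\sum_j\nu(A_j)^2\le\nu(\mathcal L)^2$;*
3. *every subset of $\mathcal L$ with diameter at most $h$ and mass at least $1/(2k)$ is contained in some $A_j$.*

**Proof.** Maintain a remaining set $X$, initially $\mathcal L$. For $a\in X$, let $X_i(a)$ be the set of points of $X$ within $ih$ of $a$. If $\nu(X_1(a))<1/(2k)$ for all $a\in X$, stop. Otherwise pick $a$ with $\nu(X_1(a))\ge1/(2k)$, and put $p_i=\nu(X_i(a))/\nu(X)$. Take the first $i\ge1$ such that
$$p_{i+1}^2+(1-p_i)^2\le1\qquad\text{or}\qquad1-p_i<1/(2k).$$
Output $X_{i+1}(a)$, remove $X_i(a)$ from $X$, and repeat.

When the first inequality fails, $p_{i+1}>\sqrt{p_i}$ and $1-p_{i+1}<(1-p_i)^2$. Since $p_1\ge1/(2k)$, $l$ failures give $p_{l+1}\ge1/2$. Another $l$ failures give $1-p_{2l+1}<1/(2k)$. Thus $i\le2l+1$, which proves item 1.

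Item 2 follows by induction on $|X|$. The first inequality gives the inductive step. If the second holds, no further set is output.

For item 3, the procedure cannot stop while the given subset is contained in $X$. The first time a removed set $X_i(a)$ meets the subset, the output $X_{i+1}(a)$ contains it. ∎

**Proof of Thm. 7.** Fix a query $w$. The auxiliary loss $\frac12\|v-g(w,z)\|^2$, on the ball $\|v\|\le G$, satisfies Asm. 2(a) with $\kappa=1$ and target $\mathbb E\,g(w,z)$. Apply Thm. 4 to it with parameter $k^6$. We get a function $\hat\tau_w$ with polynomially many values. For $\mu\in S$, its error exceeds
$$\Delta=O\big(\sigma\sqrt{\log k/n}+2^{-k}G\big)$$
with probability at most $k^{-6}$. By Markov's inequality, with probability at least $1-k^{-3}$ over training,
$$\mathbb P\big(\|\hat\tau_w(Z)-F(w)\|>\Delta\ \big|\ \mu\in S\big)\le k^{-3}.\tag{9}$$
Here and below, $\mathbb P$ refers to a fresh pair $\mu\sim\rho$, $Z\sim\mu^n$.

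*The tree.* We build a tree of depth $k$. Each node holds a partial run of $\mathsf A$ and a set $\Omega$ of datasets. The root holds the empty run and all datasets.

At a node whose next query is $w$, train $\hat\tau_w$ on fresh tasks. With further fresh tasks, form the empirical estimate $\nu$ of the measure
$$a\mapsto\mathbb P(Z\in\Omega,\ \hat\tau_w(Z)=a).$$
Polynomially many tasks give $\ell_1$ error at most $\delta_1=1/(100k^2)$, except with probability $1/(36k^4)$. Apply Lemma 16 with $h=2\Delta$. For each $A_j$, create a child that answers the query with $a_j$ and holds the set $\Omega_j=\Omega\cap\{\hat\tau_w(Z)\in A_j\}$.

Abort if a level has more than $18k^2$ nodes. Membership in any $\Omega$ takes at most $k$ evaluations of trained functions, so the total cost is polynomial. All the estimates $\nu$ are accurate except with probability $1/(2k)$, and we assume that they are.

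*Size.* Every node has $\mathbb P(Z\in\Omega)\ge1/(2k)-\delta_1\ge1/(3k)$. By items 1 and 2 of Lemma 16,
$$\sum_j\mathbb P(Z\in\Omega_j)^2\le(1+2k\delta_1)^2(1+3k\delta_1)^2\,\mathbb P(Z\in\Omega)^2\le e^{1/(10k)}\,\mathbb P(Z\in\Omega)^2 .$$
The squared masses on any level therefore sum to at most $2$. Each level has at most $18k^2$ nodes, and the procedure does not abort.

*An accurate run.* We show by induction that level $t$ has a node whose answers are all within $(4l+5)\Delta$ of $F$, and which satisfies $\mathbb P(Z\notin\Omega\mid\mu\in S)\le tk^{-3}$. The root is such a node.

Suppose (9) holds at such a node, with $t<k$. The values of $\hat\tau_w$ within $\Delta$ of $F(w)$ form a set of diameter at most $2\Delta$. Its $\nu$-mass is at least $(1-k^{-2})/k-\delta_1\ge1/(2k)$. By item 3 it is contained in some $A_j$. The corresponding child has both required properties, by item 1 and (9).

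Along this path, (9) fails with total probability at most $k^{-2}\le1/(2k)$. Since $l=O(\log\log(16k))$, the theorem follows. ∎

## E Lower bounds

**Proof of Prop. 3.** Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For $f\in\{\pm1\}^d$, define a task by drawing $i$ uniformly and setting $(x,y)=(\sqrt d\,\mathbf e_i,f_i)$. Since $\mathbb E\,xx^\top=I$, Asm. 1 holds with $\sigma=G=1$. The unit vector $f/\sqrt d$ has zero risk.

For (a), draw $m$ independent uniform sign vectors, and let $\rho$ choose one of them by a uniform index. Then $D_\rho(\log m)=0$. With probability at least $1-T/m$, the index of the new task did not occur in training. In that case at least $d-n$ of its labels are uniform signs, independent of everything observed. On each of them, any prediction has expected absolute loss at least $1$. The bound thus holds on average over the sign vectors, and hence for some choice of them.

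For (b), let $\rho$ be uniform over all $2^d$ tasks, and apply the same argument to the unobserved coordinates. ∎

**Optimality of (1).** Take the loss $\frac12\|w-z\|^2$. Let $\rho$ be uniform over the tasks $\mathcal N(r\mathbf e_j,\sigma^2I)$, $j\le d$, with $d\ge16$ and $r\le B$. Then Asm. 2(a) holds with $\kappa=1$. The Kullback–Leibler divergence between any two of the $n$-sample laws is $nr^2/\sigma^2$. If this is at most $\frac14\log d$, Fano's inequality shows that every learner has error at least $r/\sqrt2$ with probability at least $1/2$.

First take $d=k$ and $r=\frac\sigma2\sqrt{\log k/n}$. Then $r_k(w_\mu)=0$, so the second term of (1) is necessary. Next fix any $r$ and take $d>k$ large enough. Then $r_k(w_\mu)=\sqrt2\,r$, so the first term is necessary. ∎
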